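\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\leak}{\mathrm{leak}}
\newcommand{\Real}{\mathsf{Real}}
\newcommand{\Ideal}{\mathsf{Ideal}}
\newcommand{\Null}{\mathsf{Null}}
\newcommand{\pvr}{\mathcal{P}_{\mathrm{VR}}}
\newcommand{\rvec}{\mathcal{R}_{\mathrm{vec}}}
\newcommand{\rloc}{\mathcal{R}_{\mathrm{loc}}}

\title{Shuffle Private Convex Optimization \\ with Colluding Users}
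\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequentially interactive shuffle protocol queries its $n$ users in disjoint batches. Known protocols for stochastic convex optimization stay private when a constant fraction of \emph{each batch} colludes with the analyzer. We ask what is possible when a constant fraction $\rho$ of \emph{all users} may collude, and we determine the optimal loss up to constant factors once the dimension $d$ is at least logarithmic in $n$. For convex, smooth convex, and strongly convex losses, shuffling then gives no asymptotic improvement over local privacy, however small the constant $\rho$ is. For losses that are both smooth and strongly convex, shuffling raises the local rate to a power: the optimal excess loss is $1/n+(d/(\eps^2n))^{\lceil 1/\rho\rceil}$. Fully interactive protocols keep central-model rates against the same coalitions. Our lower bounds allow any number of messages and rounds.
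\end{abstract}

\section{Introduction}

In private stochastic convex optimization (SCO), $n$ users each hold a sample from an unknown distribution, and an analyzer wants a parameter in $\mathbb{R}^d$ that nearly minimizes the expected value of a convex loss. The cost of differential privacy~\citep{DMNS06} depends on whom the users trust. With a trusted curator, privacy adds about $\sqrt d/(\eps n)$ to the loss~\citep{BFTT19}. In the local model, where users trust nobody, it adds $\sqrt{d/(\eps^2 n)}$~\citep{DJW18}.

The shuffle model~\citep{CSUZZ19,EFMRTT19} lies between the two: users trust a device that permutes their messages. \citet{CJMP22} introduced two interactive versions of it for SCO. Their \emph{fully interactive} protocols, which may query a user many times, reach the central rates up to logarithmic factors. Their \emph{sequentially interactive} protocols query each user once, in batches, and still beat the local rates by polynomial factors.

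A user of a shuffle protocol is hidden by the other users' messages, so one must ask how many of those users may be working with the analyzer. \citet[Appendix A.3]{CJMP22} prove that each of their rounds withstands the corruption of two thirds of its participants. When every user is in every round, this is also a guarantee about the population. In a sequential protocol it is not. A batch may be a vanishing fraction of the population, and a coalition can occupy every place in it but one. Attacks of this kind are known in federated learning~\citep{BDSSSP23}. Larger batches prevent the attack, but they leave fewer rounds for optimization. This raises the question that we study: \emph{how well can a sequential protocol optimize if it must be private against every coalition of $\rho n$ users?}

\subsection{Our Contributions}

We call such protocols \emph{resilient}. Table~\ref{tab} gives the answer for every constant $\rho\in(0,1)$.

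\begin{enumerate}
\item We prove that resilient sequential protocols are no better than local protocols for convex, smooth convex, and strongly convex losses, up to a factor polynomial in $\rho$. This holds even with a large honest majority.
\item We give a protocol for smooth and strongly convex losses that alternates large shuffles with locally private steps. Each shuffle multiplies the error by another factor of the local rate. We prove a matching lower bound, for every condition number.
\item We deduce a polynomial separation between the two forms of interactivity. For $\eps=1$ and $d=n$, resilient sequential protocols have excess loss $\Omega(1)$, while resilient fully interactive protocols have excess loss $\tilde O(1/\sqrt n)$.
\end{enumerate}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|c|c|}
\hline
Loss Function & Local & Sequential & Full (Cor.~\ref{cor:full})\\ \hline
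Convex & $\sqrt{\frac{d}{\eps^2n}}$ & $\Theta\Big(\sqrt{\frac{d}{\eps^2n}}\Big)$ (Thm.~\ref{thm:convex}) & $\tilde O\Big(\frac{\sqrt d}{\eps n}\Big)$\\ \hline
Convex and smooth & $\sqrt{\frac{d}{\eps^2n}}$ & $\Theta\Big(\sqrt{\frac{d}{\eps^2n}}\Big)$ (Thm.~\ref{thm:convex}) & $\tilde O\Big(\frac{\sqrt d}{\eps n}\Big)$\\ \hline
Strongly convex & $\frac{d}{\eps^2n}$ & $\Theta\Big(\frac{d}{\eps^2n}\Big)$ (Thm.~\ref{thm:strong}) & $\tilde O\Big(\frac{d}{\eps^2n^2}\Big)$\\ \hline
Strongly convex and smooth & $\frac{d}{\eps^2n}$ & $\Theta\Big(\big(\frac{d}{\eps^2n}\big)^{\lceil1/\rho\rceil}\Big)$ (Cor.~\ref{cor:tight}) & $\tilde O\Big(\frac{d}{\eps^2n^2}\Big)$\\ \hline
\end{tabular}
\caption{Excess loss against coalitions of $\rho n$ users, for $\log n\lesssim d\le\eps^2n$. Non-private terms are left out, and $\rho$ and the parameters of the loss are treated as constants. The sequential column is new.}
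\label{tab}
\end{table}

The lower bounds remain valid when $\rho$ tends to zero, but we do not determine the exact dependence on $\rho$ in that regime.

\subsection{Additional Related Work}

Robustness to dishonest users was formalized for one-round protocols by \citet{BCJM21}, who used messages from dummy users to reduce robust shuffle privacy to pan-privacy. \citet{CU21} combined this reduction with a hybrid argument to prove one-round lower bounds, an approach recently applied to sparse regression by \citet{ZTDMW26}. Our analysis of a single large round adapts both ideas. A reduction to pan-privacy cannot by itself give our results, since pan-private algorithms beat the local SCO rate~\citep[Appendix C]{CJMP22}. We also use the fact that users in the same round cannot react to one another.

Both resilience and single participation matter. Without robustness, one shuffle can simulate any central mechanism~\citep{BEGI25}. With an honest majority of users who keep state, two rounds suffice for general secure computation~\citep{BHNS20}. For shuffle private SCO, further protocols are due to \citet{LR21}. Lower bounds are known for noninteractive local protocols~\citep{DF20}, and \citet{MN25} study the number of calls needed to a private gradient oracle. We know of no earlier SCO lower bound above the central rate for interactive shuffle protocols with unrestricted randomizers.

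Protocols that mix local users with a more powerful component appear in the hybrid model of \citet{AKZHL17} and \citet{BKNSS20}. There the component is a trusted curator for a few users. Here the mixture arises from the constraint on coalitions.

Our hard instance is a form of pointer chasing, which \citet{JMR20} used to study interaction in local privacy. Its embedding in a loss function draws on chains split among parties~\citep{AS15,WS16} and on maxima over exponentially many nearly orthogonal directions~\citep{F16}. Our protocol uses the variance reduction of \citet{JZ13}. The low sensitivity of gradient differences has been exploited before in the central model~\citep{AFKT21,CGT24}.

\section{Preliminaries}

\paragraph{Differential Privacy.} Distributions $P$ and $Q$ are \emph{$(\eps,\delta)$-close} if $P(S)\le e^\eps Q(S)+\delta$ and $Q(S)\le e^\eps P(S)+\delta$ for all events $S$. An algorithm is $(\eps,\delta)$-differentially private if changing one user's data leads to close output distributions. We assume $0<\eps\le1$ throughout. For a randomized map $W$, we write $W(x)$ for its output distribution on input $x$, and $W(P)$ for its output distribution on an input drawn from $P$.

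\paragraph{Shuffle Privacy.} A \emph{randomizer} maps a data point to a random finite multiset of messages from a countable set. Seeing the shuffled messages of several users is equivalent to seeing the union of their multisets, counted with multiplicity.

\begin{definition}[\citealp{CJMP22}]
A \emph{sequentially interactive} protocol on users $1,\dots,n$ maintains a transcript, which initially holds a public random string. As a function of the transcript, it either halts with an output or chooses a batch size $m\ge1$ and a randomizer $\cR$. In the second case the next $m$ unused users apply $\cR$ independently, and the union of their messages is appended to the transcript. The protocol never requests more than $n$ users in total. A \emph{fully interactive} protocol may instead choose any set of users in each round.
\end{definition}

\begin{definition}
The \emph{view} of a coalition $C\subseteq[n]$ is the transcript together with the messages sent by each member of $C$. A protocol is \emph{$(\eps,\delta,\rho)$-resilient} if, for every $C$ with $|C|\le\rho n$ and every two datasets that differ in one user outside $C$, the two views are $(\eps,\delta)$-close.
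\end{definition}

For one round this is the robust shuffle privacy of \citet{BCJM21} with honest fraction $1-\rho$. The coalition is fixed in advance and follows the protocol, which only strengthens our lower bounds. It may, however, be chosen with knowledge of the order of the users. Our bounds do not apply if the order is randomized after the coalition is fixed, or if privacy is only computational.

Two quantities appear in all of our results:
\[
K=\lceil1/\rho\rceil\ge2
\qquad\text{and}\qquad
\alpha=\min\Big\{1,\sqrt{d/(\eps^2n)}\Big\}.
\]
Call a round \emph{large} if it has more than $\rho n$ users and \emph{small} otherwise. A sequential protocol has fewer than $1/\rho$ large rounds, hence at most $K-1$.

\paragraph{Stochastic Convex Optimization.} The parameter space $\Theta\subset\mathbb{R}^d$ is closed and convex with diameter $D$, and norms are Euclidean. Each loss $\ell(\cdot,x)$ is convex and \emph{$L$-Lipschitz}, meaning that its (sub)gradients have norm at most $L$ on $\Theta$. It is \emph{$\beta$-smooth} if its gradient is $\beta$-Lipschitz, and \emph{$\lambda$-strongly convex} if it remains convex after subtracting $\frac\lambda2\|\theta\|^2$. When both hold, $\kappa=\beta/\lambda$. Users hold i.i.d.\ samples from $\D$, and the \emph{excess loss} of $\theta$ is
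\[
\cE(\theta)=\ell(\theta,\D)-\min_{\theta'\in\Theta}\ell(\theta',\D),
\qquad\text{where }\ \ell(\theta,\D)=\E_{x\sim\D}\,\ell(\theta,x).
\]
We always have $\cE(\theta)\le LD$. Under strong convexity, with minimizer $\theta^*$, we also have $\frac\lambda2\|\theta-\theta^*\|^2\le\cE(\theta)\le2L^2/\lambda$.

\section{Hidden Paths}\label{sec:paths}

This section describes a search problem that needs $K$ large rounds, one more than a sequential protocol can afford. Section~\ref{sec:search} states the lower bound, and Section~\ref{sec:embed} turns the problem into a convex loss. The proofs are in Appendix~\ref{app:paths}.

\subsection{Finding the End of a Path}\label{sec:search}

Fix an integer $M\ge2$ and a number $q\in(0,1/K]$. A data point is either the null value $\bot$ or a pair $(i,\pi)$ consisting of a \emph{label} $i\in[K]$ and a \emph{table} $\pi\colon[M]\to[M]$. Let $\X$ be the set of data points. A \emph{path} is a tuple $p=(p_1,\dots,p_K)\in[M]^K$, and we set $p_0=1$.

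\begin{definition}
Let $P_{i,p}$ be the distribution of $(i,\pi)$, where $\pi$ is uniform among tables with $\pi(p_{i-1})=p_i$. The \emph{hidden path distribution} $\D_p$ draws from $P_{i,p}$ with probability $q$ for each $i\in[K]$, and returns $\bot$ with the remaining probability $1-Kq$.
\end{definition}

The tables with label $i$ thus agree in one entry and are otherwise independent. A user cannot tell which of their entries is the shared one. Once $p_{i-1}$ is public, finding $p_i$ is a histogram problem.

\begin{theorem}\label{thm:path}
Suppose $q\le\rho/(2K)$ and $98nq^2\eps^2\le\ln M$. Let $p$ be uniform and let the users' data be i.i.d.\ from $\D_p$. Then any $(\eps,\delta,\rho)$-resilient sequentially interactive protocol outputs $p_K$ with probability at most
\[
2n^2M^{-1/4}+4n^2\delta+Ke^{-\rho n/6}.
\]
\end{theorem}

The proof uses the rarity of tables twice. First, a coalition can surround any user in a small round, so small rounds are locally private. A locally private report carries only $O(q^2\eps^2)$ information about the next vertex, so all small rounds together leave that vertex highly uncertain. Second, a large round has fewer table holders than a coalition has members. The messages of the null users must therefore protect any one table without help from the other tables. This forces the round to be nearly insensitive to the entry at an uncertain position. Consequently the round may reveal the next vertex, but it reveals almost nothing about later ones.

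\subsection{From Paths to Losses}\label{sec:embed}

Our lower bounds for SCO assume that
\begin{equation}\label{eq:regime}
d\ge4000K^3\ln n,\qquad n\ge6K\ln(8K),\qquad \delta\le\frac1{16n^2}.
\end{equation}
Set $d_0=\lfloor d/K\rfloor$, $M=\lfloor\exp(d_0/(64K^2))\rfloor$, and $q=\alpha/(160K^2)$. There are unit vectors $c_1,\dots,c_M\in\mathbb{R}^{d_0}$ with $|\langle c_u,c_v\rangle|\le1/(4K)$ for all $u\ne v$. Indeed, by Hoeffding's inequality and a union bound, normalized random sign vectors fail with probability at most $M(M-1)e^{-d_0/(32K^2)}<1$.

Split the first $Kd_0$ coordinates of $\theta$ into blocks $\theta[1],\dots,\theta[K]$. For $i\ge2$, a user holding $(i,\pi)$ will pay a smoothed multiple of
\[
\max_{u\in[M]}\big(\langle c_u,\theta[i-1]\rangle-\langle c_{\pi(u)},\theta[i]\rangle\big).
\]
When block $i-1$ points toward $c_u$, this term pulls block $i$ toward $c_{\pi(u)}$. With suitable weights, the population minimizer spells out the path.

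\begin{lemma}\label{lem:embed}
Let $\lambda,r>0$ and $\beta\ge2\lambda$, and put $\sigma=\min\{1-\frac1K,\frac{q\beta}{8K^2\lambda}\}$. There is a $\lambda$-strongly convex and $\beta$-smooth loss $\ell\colon\mathbb{R}^d\times\X\to\mathbb{R}$ such that 1) $\|\nabla\ell(\theta,x)\|\le\lambda\|\theta\|+2\lambda Kr/q$ everywhere, and 2) for every path $p$, the minimizer $\theta^*$ of $\ell(\cdot,\D_p)$ has $\theta^*[i]=r\sigma^{i-1}c_{p_i}$ for $i\in[K]$ and is zero elsewhere.
\end{lemma}

An accurate optimizer would reveal $p_K$ in its last block, which Theorem~\ref{thm:path} forbids.

\begin{lemma}\label{lem:master}
Assume~\eqref{eq:regime}. Take the loss of Lemma~\ref{lem:embed}, and let $\Theta$ be a ball about the origin of radius at least $r\sqrt K$. For every $(\eps,\delta,\rho)$-resilient sequentially interactive protocol, there is a path $p$ such that the output $\bar\theta$ on $\D_p$ has $\E[\cE(\bar\theta)]\ge\lambda r^2\sigma^{2K-2}/16$.
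\end{lemma}

\section{Convex Optimization}\label{sec:sco}

Section~\ref{sec:seq} derives lower bounds from Lemma~\ref{lem:master} and matches them. Section~\ref{sec:full} compares the results with full interactivity. Omitted proofs are in Appendix~\ref{app:sco}.

\subsection{Sequentially Interactive Protocols}\label{sec:seq}

Our baseline is local SGD with the randomizer of \citet{DJW18}, which we denote $\rloc$ and describe in a one-bit form. Let $u$ be a fresh public uniform unit vector. A user holding $v$ with $\|v\|\le\Delta$ sends $B\in\{\pm1\}$ with mean $\tanh(\eps/2)\,\mathrm{sign}(\langle u,v\rangle)\|v\|/\Delta$, or with mean zero if $v=0$. This is $(\eps,0)$-differentially private. The analyzer forms $Z=\sqrt V\Delta Bu$, where $V=(\tanh(\eps/2)\,\E|u_1|)^{-2}$. Then
\begin{equation}\label{eq:local}
\E Z=v,\qquad\|Z\|^2=V\Delta^2,\qquad 1\le V=\Theta(d/\eps^2).
\end{equation}
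Averaged projected SGD on $N$ such gradient reports has expected excess loss $O(LD\sqrt{V/N})$. For strongly convex losses this improves to $2VL^2/(\lambda N)$~\citep{LSB12}. Local SGD uses batches of size one and is resilient for every $\rho$. Together with the trivial bounds, it gives the rates $O(LD\alpha)$ and $O(L^2\alpha^2/\lambda)$.

\paragraph{Convex $\ell$.} For constant $\rho$ the baseline is optimal, with or without smoothness.

\begin{theorem}\label{thm:convex}
Assume~\eqref{eq:regime}, and let $L,D>0$ and $\beta\ge L/D$. There is a convex, $L$-Lipschitz, $\beta$-smooth loss on a ball of diameter $D$ for which every $(\eps,\delta,\rho)$-resilient sequentially interactive protocol has, on some distribution,
\[
\E[\cE(\bar\theta)]=\Omega\left(\rho^5LD\min\left\{1,\sqrt{\frac d{\eps^2n}}\right\}\right).
\]
\end{theorem}

\paragraph{Strongly convex $\ell$.} Here the lower bound depends on the condition number.

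\begin{theorem}\label{thm:strong}
Assume~\eqref{eq:regime}, and let $L,\lambda>0$ and $\beta\ge2\lambda$. There is a $\lambda$-strongly convex, $L$-Lipschitz, $\beta$-smooth loss on a ball of diameter $L/\lambda$ for which every $(\eps,\delta,\rho)$-resilient sequentially interactive protocol has, on some distribution,
\[
\E[\cE(\bar\theta)]=\Omega\left(\rho^6\,\frac{L^2}{\lambda}\,\alpha^2\min\left\{1,\frac{\kappa\alpha}{1280K^4}\right\}^{2K-2}\right).
\]
\end{theorem}

The implied constants in both theorems are absolute. If smoothness is not required, we may take $\kappa$ as large as we like. The bound becomes $\Omega(\rho^6L^2\alpha^2/\lambda)$, and local SGD is again optimal for constant $\rho$.

\paragraph{Strongly convex and smooth $\ell$.} When $\kappa\alpha\ll1$, Theorem~\ref{thm:strong} leaves room for each large round to improve the loss by a factor $(\kappa\alpha)^2$. We achieve this using the vector sum protocol of Cheu et al.

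\begin{fact}[{\citealp[Theorem 3.2]{CJMP22}}]\label{fact:sum}
For $0<\delta<1/2$ and $N\ge1$, there is a randomizer $\rvec^N$ for vectors of norm at most $L$ with the following property. For every $m\ge N$, the union of the messages of $m$ users is $(\eps,\delta)$-differentially private, and it yields an unbiased estimate of their sum with mean squared error $O\big(\frac mN\cdot\frac{dL^2}{\eps^2}\log^2\frac d\delta\big)$.
\end{fact}

The cited theorem is the case $m=N$. Privacy extends to $m>N$ because adding other users' messages is post-processing. The estimator is a sum of independent terms, one per user. Applying the theorem to $N$ equal inputs shows that each term is unbiased and has at most $1/N$ of the stated variance, which gives the bound for general $m$.

Our protocol $\pvr$ appears in Algorithm~\ref{alg}. It spends each large round on one accurate gradient, at an anchor point $\tilde\theta$. Later users report, with local privacy, only how their gradient differs from their gradient at the anchor. By smoothness these differences shrink as the anchor improves, and so does the privacy noise.

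\begin{algorithm}[ht]
\caption{$\pvr$, resilient variance-reduced SGD}\label{alg}
\begin{algorithmic}[1]
\Require Number of users $n$, privacy parameters $\eps,\delta,\rho$, loss parameters $L,\lambda,\beta$
\State Set $N\gets\lfloor(1-(K-1)\rho)n/(2K)\rfloor$, \ $m\gets\lfloor\rho n\rfloor+N$, \ $s_0\gets32V\kappa^2$, \ $\chi\gets80V\kappa^2/N$
\State Run local SGD on $N$ users to get $\tilde\theta$; if $\chi>1$, output $\tilde\theta$ and halt
\For{$k=1,\dots,K-1$}
  \State In one round, $m$ new users apply $\rvec^N$ to $\nabla\ell(\tilde\theta,x)$
  \State Let $\tilde g$ be the estimated sum divided by $m$, and set $\theta_1\gets\tilde\theta$
  \For{$s=1,\dots,N$}
    \State One new user applies $\rloc$ to $\nabla\ell(\theta_s,x)-\nabla\ell(\tilde\theta,x)$ with $\Delta=\beta\|\theta_s-\tilde\theta\|$, giving $Z_s$
    \State $\theta_{s+1}\gets\mathrm{proj}_\Theta\big(\theta_s-\eta_s(\tilde g+Z_s)\big)$, where $\eta_s=\frac4{\lambda(s+s_0+1)}$
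  \EndFor
  \State $\tilde\theta\gets\sum_{s=1}^N(s+s_0)\theta_{s+1}\big/\sum_{s=1}^N(s+s_0)$
\EndFor
\State Output $\tilde\theta$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\ell$ be $L$-Lipschitz, $\lambda$-strongly convex, and $\beta$-smooth, and suppose $N\ge1$ and $0<\delta<1/2$. Then $\pvr$ uses at most $n$ users, is $(\eps,\delta,\rho)$-resilient, and has
\[
\E[\cE(\bar\theta)]=O\left(\frac{L^2}\lambda\left[\frac VN\min\{1,\chi\}^{K-1}+\frac KN+\frac{Kd\log^2(d/\delta)}{\eps^2N^2}\right]\right).
\]
\end{theorem}

For constant $\rho$, the upper and lower bounds agree without logarithmic factors.

\begin{corollary}\label{cor:tight}
Fix $\rho\in(0,1)$ and $c>2$. Assume~\eqref{eq:regime}, $\delta\ge n^{-c}$, and $\kappa\ge2$. In the worst case over domains, distributions, and $L$-Lipschitz, $\lambda$-strongly convex, $\beta$-smooth losses, the optimal expected excess loss of an $(\eps,\delta,\rho)$-resilient sequentially interactive protocol is
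\[
\Theta\left(\frac{L^2}\lambda\left[\frac1n+\alpha^2\min\{1,\kappa\alpha\}^{2\lceil1/\rho\rceil-2}\right]\right),
\]
with constants depending only on $\rho$ and $c$.
\end{corollary}

For constant $\eps$ and $\kappa$, the non-private rate $1/n$ is therefore attainable exactly when $d=O(n^{1-1/K})$. The threshold is $\sqrt n$ if half of the users may collude, and it jumps to $n^{2/3}$ if only $49\%$ may.

\subsection{Fully Interactive Protocols}\label{sec:full}

None of these obstacles remains if users can be queried again.

\begin{corollary}\label{cor:full}
For constant $\rho<1$, there are $(\eps,\delta,\rho)$-resilient fully interactive protocols with expected excess loss $\tilde O\big(LD[\frac1{\sqrt n}+\frac{\sqrt d}{\eps n}]\big)$ for convex losses and $\tilde O\big(\frac{L^2}\lambda[\frac1n+\frac d{\eps^2n^2}]\big)$ for strongly convex losses.
\end{corollary}

\begin{proof}
The protocols of \citet[Theorem 4.9]{CJMP22} attain these rates and access the data only through private vector sums. Let all $n$ users take part in every sum, with input zero if they were not originally included. Use $\rvec^N$ with $N=n-\lfloor\rho n\rfloor$ and the original privacy parameters of that sum. At least $N$ participants lie outside any coalition, so each sum has its original privacy guarantee in the coalition's view, and the guarantees compose as before. Each sum is still unbiased, and its variance bound grows by at most $1/(1-\rho)$.
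\end{proof}

The same padding applies to the sequential protocols of Cheu et al. So it is enough, in order to beat the local rate, that users return to contribute noise. Their data need not be used twice.

\appendix

\section{Proofs for Hidden Paths}\label{app:paths}

\subsection{Proofs for Section~\ref{sec:search}}

We begin with two lemmas about distributions on a countable set. Define
\[
H(P,Q)=\sum_y\big(P(y)-e^\eps Q(y)\big)_++\sum_y\big(Q(y)-e^\eps P(y)\big)_+ .
\]
If $P$ and $Q$ are $(\eps,\delta)$-close, then $H(P,Q)\le2\delta$. The same holds on general spaces, with densities in place of probabilities. The first lemma is a standard way to pass from approximate to pure privacy.

\begin{lemma}\label{lem:clip}
For any $P$ and $Q$ there is a distribution $\tilde P$ with $e^{-\eps}Q\le\tilde P\le e^\eps Q$ and $\TV(P,\tilde P)\le H(P,Q)$.
\end{lemma}

\begin{proof}
Clip $P$ pointwise to $[e^{-\eps}Q,e^\eps Q]$. The result $P'$ has $\|P-P'\|_1\le H(P,Q)$, so its total mass is within $H(P,Q)$ of one. Let $\tilde P$ be the convex combination of total mass one of $P'$ and $e^{-\eps}Q$ if the mass is too large, and of $P'$ and $e^\eps Q$ otherwise. This moves every coordinate in the same direction, so $\|P'-\tilde P\|_1\le H(P,Q)$. Hence $\frac12\|P-\tilde P\|_1\le H(P,Q)$.
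\end{proof}

Let $U_i$ be the distribution of $(i,\pi)$ for a uniformly random table $\pi$. The second lemma says that a private map barely notices an entry planted at a random position.

\begin{lemma}\label{lem:bessel}
Let $W$ be a randomized map and $Q$ a distribution with $W(x)\le e\,Q$ pointwise for all $x\in\X$. If $i\ge2$ and $(p_{i-1},p_i)$ is uniform in $[M]^2$, then $\E\big[\TV(W(P_{i,p}),W(U_i))^2\big]\le1/M$.
\end{lemma}

\begin{proof}
For $y$ in the support of $Q$, let $f_y(\pi)\in[0,e]$ be the probability of $y$ under $W((i,\pi))$ divided by $Q(y)$. With $\pi$ uniform, set $\phi_{y,u}(v)=\E[f_y\mid\pi(u)=v]-\E f_y$. By Jensen's inequality,
\[
\TV(W(P_{i,p}),W(U_i))^2=\Big(\tfrac12\E_{y\sim Q}|\phi_{y,p_{i-1}}(p_i)|\Big)^2\le\tfrac14\E_{y\sim Q}\,\phi_{y,p_{i-1}}(p_i)^2 .
\]
The entries of $\pi$ are independent, so the variables $\phi_{y,u}(\pi(u))$ for $u\in[M]$ are the projections of $f_y-\E f_y$ onto mutually orthogonal subspaces. Bessel's inequality gives $\sum_u\E_v\,\phi_{y,u}(v)^2\le\mathrm{Var}(f_y)\le e^2/4<2$. Averaging over $u=p_{i-1}$ proves the claim.
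\end{proof}

Now fix a resilient protocol and let $t=\lfloor\rho n\rfloor$. For a partial transcript $\tau$ on which the protocol continues, let $m_\tau$ and $\cR_\tau$ be the next batch size and randomizer, and let $k_\tau\le K-1$ be the number of large rounds already in $\tau$. Define:
\begin{itemize}
\item $W_\tau(x)$, the distribution of the union of $\cR_\tau(x)$ with $\max\{0,m_\tau-t-1\}$ independent copies of $\cR_\tau(\bot)$. In a small round, $W_\tau=\cR_\tau$.
\item $h_\tau(x)=H(W_\tau(x),W_\tau(\bot))$.
\item $\tilde W_\tau(x)$, the result of applying Lemma~\ref{lem:clip} with $P=W_\tau(x)$ and $Q=W_\tau(\bot)$.
\end{itemize}
For $s\in[n]$, let $\tau_s$ be the transcript just before the round whose first user is $s$. If there is no such round, $\tau_s$ is a special symbol, and all error terms indexed by it are zero. The next lemma is our only use of resilience.

\begin{lemma}\label{lem:resil}
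For all $s\in[n]$, all fixed data $x_1,\dots,x_{s-1}$ of the earlier users, and all $x\in\X$, we have $\E[h_{\tau_s}(x)]\le2\delta$.
\end{lemma}

\begin{proof}
Give every user after $s$ the value $\bot$, and give user $s$ either $x$ or $\bot$. Take the coalition $\{s+1,\dots,s+t\}\cap[n]$. From its view one can compute $\tau_s$ and, if a round starts at $s$, the multiset $Y$ left after deleting the coalition's messages from that round. The distribution of $\tau_s$ depends only on $x_1,\dots,x_{s-1}$. Given $\tau_s=\tau$, the distribution of $Y$ is $W_\tau(x)$ on the first dataset and $W_\tau(\bot)$ on the second. The value of $H$ on the two distributions of $(\tau_s,Y)$ is therefore $\E[h_{\tau_s}(x)]$. These two distributions are $(\eps,\delta)$-close.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
For $0\le k\le K$, let $\D_p^k$ be $\D_p$ with $P_{i,p}$ replaced by $U_i$ for every $i>k$. It depends only on $p_1,\dots,p_k$.

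We compare three experiments. Each draws a uniform path $p$ and the public string, and then builds a transcript round by round. After $\tau$, with $k=k_\tau$, the next round is the union of $m_\tau$ independent draws from the following distribution:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc}
 & \text{small round} & \text{large round}\\ \hline
\Real & \cR_\tau(\D_p) & \cR_\tau(\D_p)\\
\Ideal & \tilde W_\tau(\D_p^{k+1}) & \cR_\tau(\D_p^{k+1})\\
\Null & \tilde W_\tau(\D_p^{k}) & \cR_\tau(\D_p^{k+1})
\end{array}
\]
Since every round uses fresh users, $\Real$ is the actual execution. Define
\begin{align*}
\err_\tau(p)&=\E_{x\sim\D_p}h_\tau(x)+\E_{x\sim\D_p^0}h_\tau(x),\\
\leak_\tau(p)&=q\sum_{i=k_\tau+2}^K\TV\big(\tilde W_\tau(P_{i,p}),\tilde W_\tau(U_i)\big).
\end{align*}
Conditioning on $p$ and on the data of users $1,\dots,s-1$, Lemma~\ref{lem:resil} gives
\begin{equation}\label{eq:err}
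\E_{\Real}[\err_{\tau_s}(p)]\le4\delta\qquad\text{for all }s.
\end{equation}

\underline{Step 1: $\Null$ reveals one vertex per large round.} In $\Null$, the likelihood of a partial transcript containing $k$ large rounds depends on $p$ only through $p_1,\dots,p_k$. Given such a transcript, $(p_{k+1},\dots,p_K)$ is thus uniform. The final transcript has $k\le K-1$, so the output equals $p_K$ with probability at most $1/M$. Moreover, given $\tau_s=\tau$, the pair $(p_{i-1},p_i)$ is uniform for every $i\ge k_\tau+2$. Lemma~\ref{lem:bessel} and the triangle inequality in $L^2$ give
\[
\E_{\Null}\big[\leak_{\tau_s}(p)^2\big]\le(Kq)^2/M\le1/M .
\]

\underline{Step 2: from $\Null$ to $\Ideal$.} These experiments differ only in small rounds. We have $\D_p^{k+1}-\D_p^k=q(P_{k+1,p}-U_{k+1})$, and every $\tilde W_\tau(x)$ is within a factor $e^{\eps}$ of $W_\tau(\bot)$. So, pointwise,
\[
\left|\frac{\tilde W_\tau(\D_p^{k+1})}{\tilde W_\tau(\D_p^k)}-1\right|\le\frac{q(e^\eps-e^{-\eps})}{e^{-\eps}}\le7q\eps .
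\]
Record the individual draws of the small rounds along with $p$ and the transcript, and let $\Lambda$ be the likelihood ratio of $\Ideal$ to $\Null$ on this record. It is a product of at most $n$ factors, one for each draw. Under $\Null$, conditioned on $p$ and the past, each factor has mean one and hence second moment at most $1+49q^2\eps^2$. Therefore
\[
\E_{\Null}[\Lambda^2]\le\exp(49nq^2\eps^2)\le\sqrt M .
\]
By Cauchy--Schwarz, $\E_{\Ideal}[f]\le M^{1/4}\,\E_{\Null}[f^2]^{1/2}$ for every nonnegative function $f$ of the record. With Step 1 this gives
\begin{equation}\label{eq:ideal}
\Pr_{\Ideal}[\text{output}=p_K]\le M^{-1/4}
\qquad\text{and}\qquad
\E_{\Ideal}[\leak_{\tau_s}(p)]\le M^{-1/4}\quad\text{for all }s.
\end{equation}

\underline{Step 3: one round of $\Real$ against one round of $\Ideal$.} Fix $p$ and $\tau$. We claim that the total variation distance between the two distributions of the next round is at most
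\begin{equation}\label{eq:round}
m_\tau\big(\err_\tau(p)+\leak_\tau(p)\big)+e^{-\rho n/6}\cdot\mathbf 1[\text{the round is large}].
\end{equation}
In a small round, $\cR_\tau(\D_p)=W_\tau(\D_p)$ is within $\err_\tau(p)$ of $\tilde W_\tau(\D_p)$, which is within $\leak_\tau(p)$ of $\tilde W_\tau(\D_p^{k_\tau+1})$. Summing over the $m_\tau$ draws gives~\eqref{eq:round}.

In a large round, first draw which users hold $\bot$ and which labels the others hold. This has the same distribution in both experiments. The number of table holders is binomial with mean at most $nKq\le\rho n/2$. By a Chernoff bound, it exceeds $t$ with probability at most $e^{-\rho n/6}$. Condition on an assignment of labels for which it does not, so that at least $m_\tau-t$ users hold $\bot$.

Now go through the users with labels $i\ge k_\tau+2$, and switch their distributions from $P_{i,p}$ to $U_i$ one at a time. In each switch, group the switched user with $m_\tau-t-1$ of the null users. The messages of this group are distributed as $W_\tau(P_{i,p})$ before the switch and as $W_\tau(U_i)$ after it. All other messages are independent of the group's and keep their distribution. The switch therefore moves the round by at most
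\[
\TV\big(W_\tau(P_{i,p}),W_\tau(U_i)\big)\le
\TV\big(\tilde W_\tau(P_{i,p}),\tilde W_\tau(U_i)\big)+\E_{x\sim P_{i,p}}h_\tau(x)+\E_{x\sim U_i}h_\tau(x).
\]
The expected number of users with label $i$ is $m_\tau q$. Summing over switches and averaging over labels proves~\eqref{eq:round}.

\underline{Step 4: from $\Ideal$ to $\Real$.} Run the two experiments with the same path and public string, and couple each round optimally for as long as the transcripts agree. The probability that they first disagree in the round starting at user $s$ is at most the expectation of~\eqref{eq:round} at $\tau_s$, restricted to the event that they agree up to that round. On this event $\tau_s$ is common to both experiments. We may therefore bound the $\err$ term by its expectation in $\Real$ and the $\leak$ term by its expectation in $\Ideal$. Sum over $s$, using~\eqref{eq:err}, \eqref{eq:ideal}, $m_\tau\le n$, and the bound on the number of large rounds. The transcripts disagree with probability at most
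\[
4n^2\delta+n^2M^{-1/4}+Ke^{-\rho n/6}.
\]
Adding the success probability in $\Ideal$ from~\eqref{eq:ideal} completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:embed}}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Let $r_i=r\sigma^{i-1}$ and $w_i=\frac\lambda q\sum_{j=i}^Kr_j$, with $w_{K+1}=0$. Note that $w_i\le\lambda Kr_i/q$. Define convex functions $g_\bot=0$ and $g_{(1,\pi)}(\theta)=-w_1\langle c_{\pi(1)},\theta[1]\rangle$, and for $i\ge2$,
\[
g_{(i,\pi)}(\theta)=w_i\max_{u\in[M]}\big(\langle c_u,\theta[i-1]\rangle-\langle c_{\pi(u)},\theta[i]\rangle\big).
\]
Each $g_x$ is Lipschitz with constant $\sqrt2\,w_1\le2\lambda Kr/q$. The loss is
\[
\ell(\theta,x)=\frac\lambda2\|\theta\|^2+\hat g_x(\theta),
\qquad\text{where}\quad
\hat g_x(\theta)=\min_{\theta'\in\mathbb{R}^d}\Big\{g_x(\theta')+\frac\beta4\|\theta-\theta'\|^2\Big\}.
\]
We use the standard properties of the Moreau envelope $\hat g_x$. It is convex and $(\beta/2)$-smooth, and $\nabla\hat g_x(\theta)=v$ if and only if $v\in\partial g_x(\theta-2v/\beta)$. In particular $\|\nabla\hat g_x\|\le2\lambda Kr/q$. Since $\lambda+\beta/2\le\beta$, it remains only to prove item 2.

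Fix $p$, and let $\theta^*$ be the point described in item 2. Let $v_i$ be the vector with $-w_ic_{p_i}$ in block $i$, with $w_ic_{p_{i-1}}$ in block $i-1$ if $i\ge2$, and with zeros elsewhere. We claim that
\[
\nabla\hat g_{(i,\pi)}(\theta^*)=v_i\qquad\text{whenever }\pi(p_{i-1})=p_i .
\]
For $i=1$ this holds because $g_{(1,\pi)}$ is linear. For $i\ge2$, put $\xi=2w_i/\beta$. The definition of $\sigma$ gives
\[
\xi\le\frac{2\lambda K\sigma r_{i-1}}{q\beta}\le\frac{r_{i-1}}{4K}.
\]
Blocks $i-1$ and $i$ of the point $\theta^*-2v_i/\beta$ are $(r_{i-1}-\xi)c_{p_{i-1}}$ and $(r_i+\xi)c_{p_i}$. At this point, the term $u=p_{i-1}$ of the maximum equals
\[
r_{i-1}-r_i-2\xi\ge\frac{r_{i-1}}K-\frac{r_{i-1}}{2K}=\frac{r_{i-1}}{2K}.
\]
For any other $u$ we have $\langle c_u,c_{p_{i-1}}\rangle\le\frac1{4K}$ and $\langle c_{\pi(u)},c_{p_i}\rangle\ge-\frac1{4K}$, so its term is at most
\[
\frac{(r_{i-1}-\xi)+(r_i+\xi)}{4K}\le\frac{r_{i-1}}{2K}.
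\]
The maximum is thus attained at $u=p_{i-1}$. Hence $v_i\in\partial g_{(i,\pi)}(\theta^*-2v_i/\beta)$, which proves the claim.

It follows that $\nabla\ell(\theta^*,\D_p)=\lambda\theta^*+q\sum_iv_i$. Block $i$ of this vector is $(\lambda r_i-qw_i+qw_{i+1})c_{p_i}=0$, and the remaining coordinates vanish too. So $\theta^*$ is the minimizer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
We first check the hypotheses of Theorem~\ref{thm:path}. Since $\rho\ge1/K$, we have $q\le1/(2K^2)\le\rho/(2K)$. By~\eqref{eq:regime}, $d_0\ge d/(2K)$ and
\[
\ln M\ge\frac d{128K^3}-\ln2\ge\frac d{256K^3}\ge12\ln n .
\]
Also $n\alpha^2\eps^2\le d$, so $98nq^2\eps^2\le98d/(160^2K^4)\le\ln M$. Next, \eqref{eq:regime} implies $n\ge16$. The three terms in Theorem~\ref{thm:path} are therefore at most $\frac18$, $\frac14$, and $\frac18$, and no resilient protocol finds $p_K$ with probability above $\frac12$.

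The minimizer $\theta^*$ has norm at most $r\sqrt K$, so it lies in $\Theta$. Given the output $\bar\theta$, guess the $u$ for which $r_Kc_u$ is closest to $\bar\theta[K]$, where $r_K=r\sigma^{K-1}$. Distinct vectors $c_u$ are more than $1$ apart, so the guess equals $p_K$ whenever $\|\bar\theta-\theta^*\|\le r_K/2$. Hence, with probability at least $\frac12$, we have $\cE(\bar\theta)\ge\frac\lambda2(r_K/2)^2$. This gives $\E[\cE(\bar\theta)]\ge\lambda r_K^2/16$ on average over $p$, and so for some $p$.
\end{proof}

\section{Proofs for Section~\ref{sec:sco}}\label{app:sco}

\subsection{Lower Bounds}

Both proofs choose parameters in Lemma~\ref{lem:master}. They use $(1-1/K)^{K-1}\ge1/e$ and $K\le2/\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $\Theta$ have radius $D/2$, and take $\lambda=qL/(8K^2D)$ and $r=D/(2\sqrt K)$. Then $\beta\ge2\lambda$ and $q\beta/(8K^2\lambda)=\beta D/L\ge1$, so $\sigma=1-1/K$. On $\Theta$, gradients have norm at most $qL/(16K^2)+L/(8K^{3/2})\le L$. Lemma~\ref{lem:master} gives
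\[
\E[\cE(\bar\theta)]\ge\frac{\lambda r^2}{16e^2}=\frac{qLD}{512e^2K^3}=\Omega\Big(\frac{LD\alpha}{K^5}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Let $\Theta$ have radius $L/(2\lambda)$ and take $r=qL/(4\lambda K)$. Then $r\sqrt K\le L/(2\lambda)$, and gradients on $\Theta$ have norm at most $L/2+L/2$. Also $\sigma\ge(1-1/K)\min\{1,\kappa\alpha/(1280K^4)\}$. Lemma~\ref{lem:master} gives
\[
\E[\cE(\bar\theta)]\ge\frac{q^2L^2}{256\lambda K^2}\,\sigma^{2K-2}
=\Omega\left(\frac{L^2\alpha^2}{\lambda K^6}\min\Big\{1,\frac{\kappa\alpha}{1280K^4}\Big\}^{2K-2}\right).\qedhere
\]
\end{proof}

\subsection{Upper Bounds}

Write $F=\ell(\cdot,\D)$, and let $\theta^*$ minimize $F$ over $\Theta$. We first analyze one iteration of the outer loop of $\pvr$.

\begin{lemma}\label{lem:epoch}
Fix the anchor $\tilde\theta$ and the estimate $\tilde g$, and let $\nu=\tilde g-\nabla F(\tilde\theta)$. The next anchor $\tilde\theta'$ satisfies
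\[
\E[\cE(\tilde\theta')]\le\chi\,\cE(\tilde\theta)+2\|\nu\|^2/\lambda .
\]
\end{lemma}

\begin{proof}
Let $A_s=\|\theta_s-\theta^*\|^2$, and write $\tilde g+Z_s=\nabla F(\theta_s)+\nu+\zeta_s$. By smoothness, the vector given to $\rloc$ has norm at most $\Delta$. So by~\eqref{eq:local}, conditioned on the past, $\zeta_s$ has mean zero and
\[
\E\|\zeta_s\|^2\le V\beta^2\|\theta_s-\theta_1\|^2\le2V\beta^2(A_s+A_1).
\]
Smoothness and strong convexity give the first inequality below, and optimality of the projection gives the second:
\begin{align*}
\cE(\theta_{s+1})&\le\langle\nabla F(\theta_s),\theta_{s+1}-\theta^*\rangle+\tfrac\beta2\|\theta_{s+1}-\theta_s\|^2-\tfrac\lambda2A_s,\\
\langle\tilde g+Z_s,\theta_{s+1}-\theta^*\rangle&\le\tfrac1{2\eta_s}\big(A_s-A_{s+1}-\|\theta_{s+1}-\theta_s\|^2\big).
\end{align*}
The two error terms satisfy
\begin{align*}
-\langle\nu,\theta_{s+1}-\theta^*\rangle&\le\tfrac1\lambda\|\nu\|^2+\tfrac\lambda4A_{s+1}\le\tfrac1\lambda\|\nu\|^2+\tfrac12\cE(\theta_{s+1}),\\
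-\langle\zeta_s,\theta_{s+1}-\theta^*\rangle&\le-\langle\zeta_s,\theta_s-\theta^*\rangle+\eta_s\|\zeta_s\|^2+\tfrac1{4\eta_s}\|\theta_{s+1}-\theta_s\|^2 .
\end{align*}
Add these four inequalities. Since $\eta_s\le4/(\lambda s_0)\le1/(2\beta)$, the total coefficient of $\|\theta_{s+1}-\theta_s\|^2$ is at most zero. Also $2\eta_sV\beta^2=\frac{\lambda s_0}{4(s+s_0+1)}\le\frac\lambda4$. Taking expectations,
\[
\tfrac12\E[\cE(\theta_{s+1})]\le\tfrac\lambda8(s+s_0-1)\E A_s-\tfrac\lambda8(s+s_0+1)\E A_{s+1}+\frac{\lambda s_0A_1}{4(s+s_0+1)}+\frac{\|\nu\|^2}\lambda .
\]
Multiply by $s+s_0$ and sum over $s\in[N]$. The first two terms on the right telescope to at most $\frac\lambda8s_0(s_0+1)A_1$, and the third sums to at most $\frac\lambda4Ns_0A_1$. The total weight $\sum_s(s+s_0)$ is at least $\max\{N(s_0+1),N^2/2\}$. By convexity,
\[
\tfrac12\E[\cE(\tilde\theta')]\le\frac{5\lambda s_0A_1}{8N}+\frac{\|\nu\|^2}\lambda .
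\]
The lemma follows from $\lambda A_1\le2\cE(\tilde\theta)$ and $\chi=5s_0/(2N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The number of users is at most
\[
(K-1)m+KN\le(K-1)\rho n+(2K-1)N\le n .
\]

For resilience, fix a coalition and a user outside it. That user joins at most one round, and the view before this round does not depend on the user's data. If the round uses $\rloc$, it is private on its own. If it uses $\rvec^N$, at least $m-\lfloor\rho n\rfloor=N$ of its users lie outside the coalition, and the union of their messages is $(\eps,\delta)$-differentially private by Fact~\ref{fact:sum}. The rest of the view is a post-processing that involves only the other users' data.

For accuracy, the first anchor has expected excess loss at most $2VL^2/(\lambda N)$. This settles the case $\chi>1$. In each large round, sampling error and Fact~\ref{fact:sum} give
\[
\E\|\nu\|^2\le\frac{L^2}m+O\Big(\frac{dL^2\log^2(d/\delta)}{\eps^2mN}\Big),
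\]
and $m\ge N$. If $\chi\le1$, applying Lemma~\ref{lem:epoch} $K-1$ times yields the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Theorem~\ref{thm:strong} gives the second term of the lower bound. The first term holds without privacy. On the same ball, take $\ell(\theta,x)=\frac\lambda2\|\theta\|^2-\frac L2x\langle u,\theta\rangle$ for $x\in\{\pm1\}$ and a fixed unit vector $u$. The excess loss of $\theta$ is at least $L^2/(8\lambda)$ times the squared error of $2\lambda\langle u,\theta\rangle/L$ as an estimate of $\E x$, and the minimax squared error for this estimation problem is $\Omega(1/n)$.

For the upper bound, the trivial bound $2L^2/\lambda$ suffices if $d>\eps^2n$, or if $n$ is so small that $N=0$. Otherwise $N=\Theta(n)$, $V/N=\Theta(\alpha^2)$, and $\log(d/\delta)=O(\log n)$. Theorem~\ref{thm:upper} then gives the claimed rate with one extra term inside the brackets, namely $\alpha^2(\log^2n)/n$. By Young's inequality,
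\[
\alpha^2\cdot\frac{\log^2n}n\le\alpha^{2K}+\Big(\frac{\log^2n}n\Big)^{K/(K-1)}\le\alpha^2\min\{1,\kappa\alpha\}^{2K-2}+O\Big(\frac1n\Big),
\]
so the extra term is absorbed.
\end{proof}

\end{document}
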